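\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{assumption}{\textbf{Assumption}}
\newtheorem{remark}{\textbf{Remark}}
\newtheorem{procedure}{\textbf{Procedure}}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RE}{R_{\mathrm E}}
\newcommand{\RS}{R_{\mathrm S}}
\newcommand{\RD}{R_{\mathrm D}}
\DeclareMathOperator{\Col}{Col}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rank}{rank}
\allowdisplaybreaks

\begin{document}

\title{Minimum-rate event-triggered control of linear parameter-varying systems: a sharp factor $n-1$ for triggers that ignore the state}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Event-triggered controllers for linear parameter-varying (LPV) systems save communication, but existing designs do not tell how many transmissions are unavoidable, or which signals a trigger has to watch. We study both questions for stabilizable discrete-time affine LPV systems of order $n$, with a zero-order hold, deterministic policies, and a measured scheduling signal that varies arbitrarily in a polytope. First, we give an exact variational formula for the minimum worst-case transmission rate. This rate is zero for time-invariant systems. It is positive for almost every LPV system with fewer inputs than states and an open-loop joint spectral radius above one. Then, we prove that restricting the trigger to read only the scheduling signal multiplies the minimum rate by at most $n-1$. The factor is sharp for every $n\geq2$, as shown by single-input systems with $n(n+1)$ scheduling variables. Besides, every rate above the respective minimum is attained, with exponential input-to-state stability, from full-rank data with sufficiently small noise. The design searches over semidefinite programs, which can be very large. Finally, an example shows that hiding the current scheduling value from the trigger, instead of the state, can raise the minimum rate from zero to almost one.
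\end{abstract}

\section{Introduction}

Linear parameter-varying (LPV) models describe plants whose dynamics change with a measured operating condition, such as the speed of a vehicle \cite{MS12}. When a gain-scheduled controller reaches its actuator through a network, each update of the input costs a transmission, and an event trigger selects the updates that are sent. Ma, Zhang, Liu, Hu, and Shi \cite{Ma25} recently designed such triggers directly from noisy data. Their triggering signal combines two errors, one caused by the motion of the state and the other by the motion of the scheduling signal. This raises two questions that a sufficient stability condition cannot settle. How far can the number of transmissions be reduced? Which of the two signals does the trigger need?

\subsection{Related Literature}

Most triggers are built to preserve a Lyapunov inequality, through a static threshold \cite{Tab07} or a dynamic one \cite{Gir15}. This approach has been carried over to known LPV models \cite{Gol16} and to linear time-invariant (LTI) systems known through data \cite{DPT24}. The paper \cite{Ma25} joins it with data-driven gain scheduling \cite{VTA25} and reports large savings in simulation. These works analyze particular triggers. They give no lower bound that applies to all controllers and triggers.

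Sharper comparisons are available for LTI plants. Event-based sampling improves on periodic sampling for quadratic stochastic costs \cite{AB02,NO26}. Under technical assumptions, it cannot improve the $\ell_2$ gain and the worst-case rate together \cite{AH23}. The average inter-event time of a given trigger can be computed from finite abstractions \cite{GM21}. For a fixed gain, and with deadlines set by a reference trigger, it can be optimized through a mean-payoff game \cite{GMM21}. Penalties on input changes appear in dynamic programming in \cite{JJ12}, and the information carried by event times is studied in \cite{KTCF16}. Here, the controller and the trigger are both free, and the plant is driven by an arbitrary scheduling signal.

Two lines of work on switched systems are close to our arguments. Without communication constraints, it is known that linear dynamic compensators suffice when the switching signal is measured \cite{BMM09}; the role of controller memory is examined in \cite{LDG26}. We use superposition in the same spirit and keep count of the transmissions that it costs. When the switching signal is itself the control, Stanford and Urbano \cite{SU94} showed that state-dependent switching can succeed although a determinant prevents every open-loop sequence from doing so. Jungers and Mason \cite{JM17} developed this theory and related the two problems through $n$ copies of the system. Our sharpness proof borrows the contrast between length and volume. It needs a new construction, because the switching is now adversarial, the inputs are unbounded, and a held input keeps acting between events.

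\subsection{Technical Contributions}

We consider stabilizable discrete-time affine LPV systems with polytopic scheduling and a zero-order hold (ZOH). Policies are causal and deterministic, and may be nonlinear, discontinuous, and of unlimited memory. Rates are taken in the worst case over initial states and scheduling sequences. Let $\RE$ be the infimal stabilizing rate. Let $\RS$ be the same infimum when the transmission \emph{times} depend on the scheduling signal alone. To the best of our knowledge, the following results are new.

\noindent$\bullet$ The main result is
\[
\RE\leq\RS\leq(n-1)\RE .
\]
For every $n\geq2$, no smaller factor is valid for all systems of order $n$ (Theorems \ref{th:upper} and \ref{th:sharp}). The systems that show this have one input and $n(n+1)$ scheduling variables. For second-order plants, watching the state does not lower the minimum rate at all.

\noindent$\bullet$ Both rates are expressed exactly through the growth exponent of a Bellman recursion in which transmissions carry a price (Theorem \ref{th:formula}).

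\noindent$\bullet$ For almost every such plant with fewer inputs than states, $\RE>0$ if and only if the open-loop joint spectral radius exceeds one (Theorem \ref{th:floor}). LTI plants have no such floor.

\noindent$\bullet$ Every rate above $\RE$, or above $\RS$ for a trigger that ignores the state, can be certified from full-rank data with small enough noise (Theorem \ref{th:data}). The closed loop is exponentially input-to-state stable (ISS), and the rate bound holds under all perturbations. We make no claim of computational efficiency.

\subsection{Outline of This Paper}

Section \ref{sec2} defines the rates and reduces them to a finite-horizon property. Section \ref{sec3} contains the synthesis, the characterization of the minimum rate, and the sharp comparison of triggers. Section \ref{sec4} gives analytical examples, and Section \ref{sec5} concludes.

\subsection{Notations}

The symbol $\|\cdot\|$ is the Euclidean or spectral norm, $\Col$ stacks its arguments, and $\otimes$ is the Kronecker product. We write $M^\dagger$ for the pseudoinverse, $\sigma_{\min}(M)$ for the least singular value, and $p^{[i]}$ for the $i$-th entry of $p$. An $\eta$-net of a compact set is a finite subset that comes within $\eta$ of each of its points. For a matrix $X$, put $\vol X=\sqrt{\det X^\top X}$. If $\|X\xi\|\geq\|Y\xi\|$ for all $\xi$, then $\vol X\geq\vol Y$. Also, $\vol[X,b]=\vol X\cdot\operatorname{dist}(b,\im X)$.

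\section{Problem Formulation}\label{sec2}

\subsection{System Description}

As in \cite{Ma25}, the plant is
\begin{align}
x_{k+1}&=A(p_k)x_k+B(p_k)u_k+\omega_k,\label{plant}\\
[A(p),B(p)]&=[A_0,B_0]+\sum\nolimits_{i=1}^{\ell}p^{[i]}[A_i,B_i],\notag
\end{align}
with state $x_k\in\R^n$, input $u_k\in\R^m$, and perturbation $\omega_k$. The scheduling sequence is arbitrary in a compact convex polytope $\PP\subset\R^\ell$ with nonempty interior, where $\ell\geq1$. We collect the coefficients in $S=[A_0,B_0,\dots,A_\ell,B_\ell]$, so that $[A(p),B(p)]=S(\Col(1,p)\otimes I_{n+m})$.

A \emph{policy} selects a bit $\tau_k\in\{0,1\}$ and an input $u_k$ as functions of $x_0,p_0,\dots,x_k,p_k$, subject to the ZOH rule
\begin{equation}\label{zoh}
u_k=u_{k-1}\quad\text{if }\tau_k=0,\qquad u_{-1}=0 .
\end{equation}
The instant $k$ is a \emph{transmission} if $\tau_k=1$ and is \emph{silent} otherwise. We write $N_k=\sum_{i<k}\tau_i$.

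When $S$ is unknown, a recorded experiment of length $\mathcal T$ provides the matrices $\Theta$ and $X_+$ whose columns are $\Col(1,p_k)\otimes\Col(x_k,u_k)$ and $x_{k+1}$, respectively. The next assumption is needed only for designs from data.

\begin{assumption}\label{as:data}
The recorded matrix $\Theta$ has full row rank, and $\|\omega_k\|\leq\delta$ during the experiment.
\end{assumption}

Since $\|X_+-S\Theta\|\leq\sqrt{\mathcal T}\delta$, every plant consistent with the data satisfies $\|S-\widehat S\|\leq\Delta$, where
\begin{equation}\label{ls}
\widehat S=X_+\Theta^\dagger,\qquad \Delta=\sqrt{\mathcal T}\delta/\sigma_{\min}(\Theta).
\end{equation}

\subsection{Transmission Rates}

We ask only for practical stability without perturbations. Thus our lower bounds also cover triggers with a constant offset, such as the one in \cite{Ma25}.

\begin{definition}\label{def:rate}
A policy \emph{achieves rate} $R$ if there is $c<\infty$ such that, for $\omega\equiv0$, every $x_0$, and every scheduling sequence,
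\[
\limsup_{k\to\infty}\|x_k\|\leq c,\qquad\limsup_{k\to\infty}N_k/k\leq R .
\]
The plant is \emph{stabilizable} if some policy achieves rate one. The infimum of the achievable rates is denoted by

\noindent$\bullet$ $\RE$ when all policies are allowed;

\noindent$\bullet$ $\RS$ when $\tau_k$ depends only on $p_0,\dots,p_k$;

\noindent$\bullet$ $\RD$ when $\tau_k$ depends only on $x_0,\dots,x_k,p_0,\dots,p_{k-1}$.

\noindent In all three cases the transmitted value may depend on all past and present measurements.
\end{definition}

The third class contains periodic schedules, self-triggered schemes, and all triggers based on the state alone. Since policies are deterministic, we may prove lower bounds by choosing $p_k$ in response to the past. Against a given policy and initial state, this produces one admissible scheduling sequence.

The link between $\RE$ and $\RS$ is the system
\begin{equation}\label{copies}
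X_{k+1}=A(p_k)X_k+B(p_k)U_k,\qquad X_k\in\R^{n\times q}.
\end{equation}
It consists of $q$ copies of the plant that share the scheduling signal and the bit $\tau_k$. Let $R_q$ be its infimal rate over all policies, so that $R_1=\RE$, and put $R_0=0$. Then
\begin{equation}\label{basic}
R_q\leq R_{q+1},\qquad R_q\leq q\RE,\qquad R_q\leq\RS .
\end{equation}
For the first inequality, simulate an extra column. For the second, run a policy on each column and transmit whenever one of them does. For the third, do the same with a trigger that reads only $p$, so that all columns transmit together.

A policy can be \emph{restarted} at any instant, whatever the held input, by transmitting its first input. This costs at most one extra transmission, which explains the term $+1$ below.

\begin{definition}
Let $R>0$. A matrix $X_0\in\R^{n\times q}$ is \emph{$R$-reducible} if some policy for \eqref{copies}, with $U_{-1}=0$, reaches for every scheduling sequence an instant $k$ at which
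\begin{equation}\label{target}
\|X_k\|<1/4,\qquad N_k+1<Rk .
\end{equation}
\end{definition}

\begin{lemma}\label{lem:finite}
Let $q\geq1$ and $R>0$.

(i) If $R>R_q$, then every $X_0$ is $R$-reducible.

(ii) If all elements of a compact set are $R$-reducible, there is an integer $H$ such that, from each of them, some policy always reaches \eqref{target} within $H$ steps and with $\|U_k\|\leq H$.

(iii) If all matrices of unit norm are $R$-reducible, there are constants $C,H$ and a policy for which
\begin{equation}\label{uniform}
\|X_k\|\leq C4^{-k/H}\|X_0\|,\qquad N_k\leq Rk+H .
\end{equation}
In particular, $R_q\leq R$.
\end{lemma}
\begin{IEEEproof}
(i) Take a policy that achieves a rate below $R$ with bound $c$. Run it from $LX_0$, where $L>4c$, and divide its inputs by $L$.

(ii) Call $s=(X_k,U_{k-1},N_k,k)$ a position, the last two coordinates being discrete. Let $\mathcal W_0$ be the open set of positions satisfying \eqref{target}. For $h\geq1$, let $\PP_h(s)$ be the set of $p\in\PP$ for which either silence, or the transmission of some value of norm at most $h$, leads from $s$ into $\mathcal W_{h-1}$. Define
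\[
\mathcal W_h=\mathcal W_{h-1}\cup\{s:\PP_h(s)=\PP\}.
\]
If $\mathcal W_{h-1}$ is open, so is $\{(s,p):p\in\PP_h(s)\}$. Compactness of $\PP$ then shows that $\mathcal W_h$ is open.

Suppose that $s\notin\mathcal W=\bigcup_h\mathcal W_h$. The sets $\PP_h(s)$ are increasing, relatively open, and different from $\PP$. By compactness, some $p$ lies in none of them. For this $p$, every action leads to a position outside $\mathcal W$. Repeating this choice prevents any policy from reaching \eqref{target}. Hence $(X_0,0,0,0)\in\mathcal W$ for every $R$-reducible $X_0$. A compact set of such positions lies in a single $\mathcal W_H$, which proves (ii).

(iii) Apply (ii) to the unit sphere. From the current state $X$, restart the policy for $X/\|X\|$ with its inputs multiplied by $\|X\|$; if $X=0$, use any unit matrix in place of $X/\|X\|$. Stop when that policy reaches \eqref{target}, and repeat. Each block lasts at most $H$ steps, has uniformly bounded overshoot, and divides the norm by at least four. Its number of transmissions is at most $R$ times its length.
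\end{IEEEproof}

We address three problems.

\noindent\textbf{Problem 1}. Can every rate above $\RE$ or $\RS$ be guaranteed from data, in the presence of perturbations?

\noindent\textbf{Problem 2}. What is the minimum rate, and when is it positive?

\noindent\textbf{Problem 3}. How much is lost if the trigger cannot read the state, or cannot read the current scheduling value?

\section{Minimum-Rate Event-Triggered LPV Controllers}\label{sec3}

\subsection{Data-Based Control Synthesis}

Let an estimate $\widehat S$ and a radius $\Delta\geq0$ be given, for instance by \eqref{ls}. A known plant corresponds to $\widehat S=S$ and $\Delta=0$. Write $\widehat A,\widehat B$ for the maps defined by $\widehat S$. Choose an $\eta$-net $\mathcal G$ of $\PP$ and an $\eta$-net $\mathcal Z$ of the unit sphere of $\R^n$. With $\bar p=\max_{p\in\PP}\|\Col(1,p)\|$, put
\[
a=\bar p(\|\widehat S\|+\Delta),\qquad\kappa=\eta\|\widehat S\|+\bar p\Delta .
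\]
If $\|S-\widehat S\|\leq\Delta$, $p\in\PP$, and $\|p-g\|\leq\eta$, then
\begin{equation}\label{mismatch}
\begin{gathered}
\|A(p)\|\leq a,\\
\|[A(p)-\widehat A(g),\,B(p)-\widehat B(g)]\|\leq\kappa .
\end{gathered}
\end{equation}

A \emph{table} is a finite tree of words over $\mathcal G$, rooted at the empty word $\emptyset$, in which every nonleaf $w$ has all the children $wg$, $g\in\mathcal G$. Each nonroot node carries a bit $\tau_w$. Let $|w|$ be the length of $w$, and let $N_w$ be the sum of the bits on the path to $w$. The table is \emph{feasible for rate} $R$ if $N_w+1\leq R|w|$ at every leaf and there are matrices $\widehat X_w,U_w$ and scalars $e_w$ such that
\begin{subequations}\label{sdp}
\begin{align}
&U_\emptyset=0,\qquad U_{wg}=U_w\ \text{ if }\tau_{wg}=0,\label{sdpa}\\
&\widehat X_{wg}=\widehat A(g)\widehat X_w+\widehat B(g)U_{wg},\label{sdpb}\\
&e_{wg}\geq ae_w+\kappa\|\Col(\widehat X_w,U_{wg})\|,\label{sdpc}\\
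&\|\widehat X_w\|+e_w\leq1/2\ \text{ at every leaf}.\label{sdpd}
\end{align}
\end{subequations}
For a given tree and given bits, this is a semidefinite program. We use two choices of root.

\noindent$\bullet$ A \emph{design of type S} is one feasible table with $\widehat X_\emptyset=I_n$ and $e_\emptyset=0$.

\noindent$\bullet$ A \emph{design of type E} has one feasible table for each $\zeta\in\mathcal Z$, with $\widehat X_\emptyset=\zeta$ and $e_\emptyset=\eta$.

A design is run in blocks. At the first instant $k$ of a block, read $\xi=x_k+v_k$, where $v_k$ is a measurement error. For type S, put $y=\xi$. For type E, put $y=\|\xi\|$ and select a table whose root satisfies $\|\xi-\zeta y\|\leq\eta y$. Start from the empty word. At each instant, append a point of $\mathcal G$ nearest to $p_k$ and, with $w$ the resulting word, apply
\begin{equation}\label{law}
u_k=U_wy .
\end{equation}
Transmit at the first instant of the block and whenever $\tau_w=1$. By \eqref{sdpa}, this respects \eqref{zoh}. The block ends when $w$ is a leaf. For type S, the input is linear in $\xi$ and the trigger is a finite automaton driven by the quantized scheduling signal.

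\begin{theorem}\label{th:data}
Let $R>0$.

(i) Suppose that a design of either type is feasible for rate $R$, with depth at most $H$. Then any $L$ consecutive instants contain at most $RL+2H$ transmissions. Moreover, there is $C$ such that every plant with $\|S-\widehat S\|\leq\Delta$ satisfies
\begin{equation}\label{iss}
\|x_k\|\leq C2^{-k/H}\|x_0\|+C\max_{i<k}(\|\omega_i\|+\|v_i\|)
\end{equation}
for all $k\geq1$ and all scheduling sequences.

(ii) Fix a plant $S$ for which all unit vectors are $R$-reducible, as is the case when $R>\RE$. There are $H$ and $\Delta_0>0$ such that a design of type E, of depth at most $H$, is feasible for rate $R$ whenever $\|S-\widehat S\|\leq\Delta\leq\Delta_0$ and $\eta\leq\Delta_0$. The same holds for type S if $I_n$ is $R$-reducible, as is the case when $R>\RS$.
\end{theorem}
\begin{IEEEproof}
(i) A block ending at the leaf $w$ has at most $N_w+1\leq R|w|$ transmissions. A window consists of complete blocks and at most two partial ones, which gives the first claim.

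Within a block, let $d_w$ be the state after $|w|$ steps minus $\widehat X_wy$. For both types, $\|y\|=\|\xi\|$ and $\|d_\emptyset\|\leq e_\emptyset\|\xi\|+\|v\|$, where $v$ is the error in $\xi$. From \eqref{plant}, \eqref{mismatch}, and \eqref{sdpb},
\[
\|d_{wg}\|\leq a\|d_w\|+\kappa\|\Col(\widehat X_w,U_{wg})\|\,\|\xi\|+\|\omega_k\| .
\]
Let $D$ bound $\|\omega_i\|+\|v_i\|$ over the elapsed part of the block. Induction with \eqref{sdpc} gives $\|d_w\|\leq e_w\|\xi\|+C_1D$, where $C_1$ depends only on $a$ and $H$. The state at $w$ therefore has norm at most $(\|\widehat X_w\|+e_w)\|\xi\|+C_1D$. If the block starts from $x$, this is at most $C_2(\|x\|+D)$ at every node. By \eqref{sdpd}, it is at most $\|x\|/2+C_2D$ at a leaf. Iterating over the blocks yields \eqref{iss}.

(ii) The stated sufficient conditions follow from Lemma \ref{lem:finite}(i) and \eqref{basic}. Apply Lemma \ref{lem:finite}(ii) to the unit sphere, or to $\{I_n\}$. Run the resulting policies on the plant $S$ along words over $\mathcal G$, and stop as soon as \eqref{target} holds. This defines trees of depth at most $H$, their bits, inputs with $\|U_w\|\leq H$, and states $X_w$. At the leaves, $\|X_w\|<1/4$ and $N_w+1<R|w|$. Define $\widehat X_w$ by \eqref{sdpb}, and $e_w$ by equality in \eqref{sdpc}. For $\eta,\Delta\leq1$, induction over at most $H$ steps gives
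\[
\|\widehat X_w-X_w\|+e_w\leq C_3(\eta+\Delta),
\]
where $C_3$ depends only on $S$, $\PP$, and $H$. Thus \eqref{sdpd} holds for $\Delta_0=\min\{1,1/(8C_3)\}$.
\end{IEEEproof}

\begin{remark}
By Theorem \ref{th:data}, $\RE$ and $\RS$ do not change if Definition \ref{def:rate} is strengthened to require exponential ISS and a rate bound on every window. The state is read once per block, and it may come from an observer with error $v_k$. The integrator-augmented tracking system of \cite{Ma25} is again of the form \eqref{plant}, so our results apply to it whenever it is stabilizable.
\end{remark}

\begin{procedure}
Design from data for a prescribed rate $R$.

\noindent1) Check the rank of $\Theta$ and compute \eqref{ls}.

\noindent2) For $H=1,2,\dots$, set $\eta=1/H$. Solve \eqref{sdp} for the finitely many tables of depth at most $H$ that meet the rate condition. Stop when a design of the desired type is found.

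\noindent3) Implement \eqref{law}.
\end{procedure}

The search terminates if $R$ exceeds the relevant minimum and $\Delta\leq\Delta_0$. A table can have $|\mathcal G|^H$ leaves, and we give no quantitative bounds on $H$ or $\Delta_0$.

\subsection{Minimum Transmission Rate}

Assign a price $\gamma\geq0$ to each transmission. For the system \eqref{copies}, let $V_0(X,U)=\|X\|$ and
\begin{align}
V_{h+1}(X,U)=\sup_{p\in\PP}\min\Big\{&V_h\big(A(p)X+B(p)U,U\big),\notag\\
e^\gamma\inf_{U'}{}&V_h\big(A(p)X+B(p)U',U'\big)\Big\}.\label{bellman}
\end{align}
By backward induction, $V_h(X,U)$ is the infimum over policies of the worst-case value of $e^{\gamma N_h}\|X_h\|$, given $X_0=X$ and $U_{-1}=U$. Its growth exponent is
\[
\Lambda_q(\gamma)=\limsup_{h\to\infty}\frac1h\ln\sup_{\|X\|=1}V_h(X,0)\in[-\infty,\infty).
\]

\begin{theorem}\label{th:formula}
For a stabilizable plant and every $q\geq1$,
\begin{equation}\label{formula}
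R_q=\max\Big\{0,\ \sup_{\gamma>0}\frac{\Lambda_q(\gamma)}{\gamma}\Big\}.
\end{equation}
The case $q=1$ gives $\RE$, and the case $q=n$ gives $\RS$.
\end{theorem}
\begin{IEEEproof}
For $R>R_q$, Lemma \ref{lem:finite} provides \eqref{uniform}. Hence $\Lambda_q(\gamma)\leq\gamma R-(\ln4)/H$ for all $\gamma\geq0$. Thus the right side of \eqref{formula} is at most $R_q$, and $\Lambda_q(0)<0$.

Conversely, let $R$ exceed the right side. Then $\Lambda_q(\gamma)<\gamma R$ for all $\gamma\geq0$. For each $\theta\in[0,1]$ we construct a policy of some fixed length $h$, called a block, with scores $\alpha$ and $\beta=N_h+1-Rh$. The scores take finitely many values, and every run satisfies
\begin{equation}\label{scores}
\|X_h\|\leq e^\alpha\|X_0\|,\qquad(1-\theta)\alpha+\theta\beta\leq-2 .
\end{equation}
For $\theta<1$, put $\gamma=\theta/(1-\theta)$ and choose $h$ such that
\[
\sup_{\|X\|=1}V_h(X,0)<\exp\Big(\gamma(Rh-1)-\frac2{1-\theta}\Big).
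\]
A policy that meets this bound, scaled by $\|X_0\|$, satisfies \eqref{scores} with $\alpha=-\gamma\beta-2/(1-\theta)$. For $\theta=1$, use $h\geq3/R$ silent steps and $\alpha=h\ln\max\{1,\max_p\|A(p)\|\}$.

The block for $\theta$ satisfies $(1-\theta')\alpha+\theta'\beta\leq-1$ for all $\theta'$ near $\theta$. By compactness, finitely many blocks serve all $\theta'\in[0,1]$. Let $D\geq1$ bound the absolute values of their scores, and put $\sigma=1/(2D^2)$.

Run these blocks in succession, with a restart for each. Let $\bar\alpha,\bar\beta$ be the accumulated scores and $\Psi=e^{\sigma\bar\alpha}+e^{\sigma\bar\beta}$. Choose as the next block one that serves $\theta'=e^{\sigma\bar\beta}/\Psi$. Since $e^t\leq1+t+t^2$ for $|t|\leq1$, this block multiplies $\Psi$ by
\[
(1-\theta')e^{\sigma\alpha}+\theta'e^{\sigma\beta}\leq1-\sigma+\sigma^2D^2=1-\sigma/2 .
\]
Therefore $\bar\alpha,\bar\beta\to-\infty$. At the ends of blocks, $\|X_k\|\leq e^{\bar\alpha}\|X_0\|$ and $N_k-Rk\leq\bar\beta$. So every $X_0$ is $R$-reducible, and $R_q\leq R$ by Lemma \ref{lem:finite}(iii).

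Finally, $R_n\leq\RS$ by \eqref{basic}. If $R>R_n$, then $I_n$ is $R$-reducible, and Theorem \ref{th:data} with $\Delta=0$ gives $\RS\leq R$.
\end{IEEEproof}

The proof follows Blackwell's approachability argument \cite{Bla56}, with an exponential potential as in \cite{CL06}. Similar reductions to one objective are known for finite mean-payoff games \cite{CV17}.

A stabilizable LTI plant has $\RE=0$: one steers the state into the stable subspace in $n$ steps and then transmits zero. LPV plants typically behave differently. Let
\[
\varrho=\lim_{h\to\infty}\max_{p_1,\dots,p_h\in\PP}\|A(p_h)\cdots A(p_1)\|^{1/h}
\]
be the joint spectral radius, and consider the following conditions.

\noindent(G1) The matrices $A(p)$, $p\in\PP$, have no common invariant subspace other than $\{0\}$ and $\R^n$.

\noindent(G2) If $A(p)x+B(p)u=x$ for all $p\in\PP$, then $x=0$ and $u=0$.

\noindent(G3) For each $x\neq0$, the matrix $[A(p)x,B(p)]$ has rank $m+1$ for some $p\in\PP$.

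\begin{theorem}\label{th:floor}
Let $m<n$. Conditions (G1)--(G3) hold for Lebesgue almost every $S$. A stabilizable plant that satisfies them has $\RE>0$ if and only if $\varrho>1$.
\end{theorem}
\begin{IEEEproof}
\emph{Genericity.} Almost every $A_0$ has simple eigenvalues, and thus finitely many invariant subspaces. Almost every $A_1$ preserves none of the nontrivial ones. This gives (G1). For almost every $S$, both
\[
\begin{bmatrix}A_0-I&B_0\\A_1&B_1\end{bmatrix}
\quad\text{and}\quad
\begin{bmatrix}A_0&B_0\\A_1&B_1\end{bmatrix}
\]
have full column rank, and the first gives (G2). Rank-deficient complex $n\times m$ matrices have codimension at least two. Hence, for almost every $S$, the matrices $B_1$ and $B_0+tB_1$, $t\in\mathbb C$, all have rank $m$. If (G3) fails at $x\neq0$, the maximal minors of $[A(p)x,B(p)]$ vanish identically. Then $(A_0+tA_1)x=(B_0+tB_1)u(t)$, where $u$ is rational, has no poles, and is bounded at infinity. So $u$ is constant, which contradicts the rank of the second matrix.

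\emph{The case $\varrho\leq1$.} Fix $R>0$. After $h$ silent steps, a unit state has norm at most $e^{o(h)}$. Follow them by $\lfloor Rh/2\rfloor$ steps of an exponentially stabilizing policy, which exists by Lemma \ref{lem:finite}. For large $h$, this reaches \eqref{target}. Hence $\RE=0$.

\emph{The case $\varrho>1$.} At a silent instant, $z_k=\Col(x_k,u_{k-1})$ is multiplied by
\[
\bar A(p_k)=\begin{bmatrix}A(p_k)&B(p_k)\\0&I\end{bmatrix}.
\]
As is usual for joint spectral radii \cite{Jun09}, consider the invariant subspace $\mathcal B$ of vectors whose images under all products of the $\bar A(p)$ form a bounded set. Its intersection with $\{u=0\}$ is invariant under every $A(p)$ and is proper, since $\varrho>1$. By (G1), this intersection is zero. It contains $\bar A(p)z-z$ for all $z\in\mathcal B$, so (G2) gives $\mathcal B=\{0\}$.

For $x\neq0$, put $\sigma(x,p)=\sigma_{\min}[A(p)x/\|x\|,B(p)]$. Then
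\begin{equation}\label{nocancel}
\|A(p)x+B(p)u\|\geq\sigma(x,p)\|\Col(x,u)\|\quad\text{for all }u .
\end{equation}
By (G3), the set $\{p:\sigma(x,p)>0\}$ is dense in $\PP$, and $\sigma_0=\min_{\|x\|=1}\max_p\sigma(x,p)$ is positive. Let $\mathcal C$ be the closed cone of vectors $\Col(x,u)$ with $\|x\|\geq\sigma_0\|u\|$.

For each unit $z\in\mathcal C$, there is a finite scheduling word whose silent run from $z$ ends at a vector of norm above $2/\sigma_0$. Perturbing its letters one after another, we can also make $\sigma(x_i,p_i)>0$ at every step; by \eqref{nocancel}, each such step keeps $x_{i+1}\neq0$. The same word works near $z$. By compactness, finitely many words serve all unit $z\in\mathcal C$. Their lengths are below some $L$, and along their runs $\sigma(x_i,p_i)\geq\sigma_1$ for some $0<\sigma_1<\min\{1,\sigma_0\}$.

Start from $x_0\neq0$ and schedule in rounds. In each round, play the word for $z_k/\|z_k\|$ until it ends or a transmission has occurred. Then play one value $p$ with $\sigma(x,p)\geq\sigma_0$ for the current state $x$. By \eqref{nocancel}, every round ends in $\mathcal C$ and multiplies $\|x\|$ by at least $\sigma_1^L$. A round without transmissions multiplies $\|x\|$ by at least two. At the ends of rounds, therefore,
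\[
\|x_k\|\geq2^{k/L}(\sigma_1^L/2)^{N_k}\|x_0\| .
\]
Boundedness forces $\RE\geq\ln2/(L\ln(2\sigma_1^{-L}))>0$.
\end{IEEEproof}

\subsection{Scheduling-Triggered Communication Scheme}

We now bound the loss from ignoring the state. The trigger will simulate a few virtual copies of the plant, for which it needs only $p$. The actual input is a linear combination of their inputs.

\begin{theorem}\label{th:upper}
Let the plant be stabilizable, and put
\[
d=n-\max\{1,\min\nolimits_{p\in\PP}\rank B(p)\}.
\]
Then $\RS=R_q$ for every $q\geq d$, and
\begin{equation}\label{main}
\RE\leq\RS\leq d\,\RE\leq(n-1)\RE .
\end{equation}
In particular, $\RS=0$ if $n=1$, and $\RS=\RE$ if $n=2$.
\end{theorem}
\begin{IEEEproof}
By \eqref{basic}, it suffices to prove $\RS\leq R_d$. By Theorem \ref{th:data}, it then suffices to show that $I_n$ is $R$-reducible for each $R>R_d$.

Start from $X_0=I_n$ and stay silent while $B(p_k)=0$. If this lasts forever, no input has any effect along the scheduling sequence. Stabilizability then bounds $\limsup_k\|X_kx_0\|$ by a constant independent of $x_0$. Hence $X_k\to0$, and \eqref{target} is reached.

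Otherwise, let $j$ be the first instant with $B(p_j)\neq0$, and transmit $U_j=-B(p_j)^\dagger A(p_j)X_j$. The matrix
\[
X_{j+1}=\big(I-B(p_j)B(p_j)^\dagger\big)A(p_j)X_j
\]
has rank at most $d$. If $d=0$, transmit zero and wait until \eqref{target} holds. If $d\geq1$, take a policy for $d$ copies that achieves a rate below $R$ with bound $c$. Factor $X_{j+1}=YF$, with $Y\in\R^{n\times d}$ and $F\in\R^{d\times n}$ scaled so that $c\|F\|<1/4$. Restart that policy from $Y$ and multiply its inputs on the right by $F$. If $Y_k$ is its state at time $k>j$, then $X_k=Y_kF$. So \eqref{target} holds for all large $k$.
\end{IEEEproof}

\begin{remark}
With $n$ in place of $n-1$, superposition works sequence by sequence. Suppose that a policy drives the unperturbed state to zero on some set of scheduling sequences, for example those with bounded increments. Simulate it from the $n$ columns of $I_n$, collect the inputs in $U_k$, and apply $u_k=U_kx_0$. Then $x_k\to0$ on the same set. The transmission times are the union of those of the $n$ simulations, and they depend only on $p$.
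\end{remark}

\subsection{Sharpness of the Factor}

To approach equality in \eqref{main}, we build a plant with two properties. Sustained growth must bring any single state close to the input direction, where two transmissions shrink it by a factor of order $\varepsilon$. For several copies, two transmissions can shrink only their joint volume by that order.

Let $n\geq2$, $m=1$, $d=n-1$, and $0<\varepsilon<1/4$. Identify $\R^n$ isometrically with the space of real homogeneous polynomials of degree $d$ in $(\cos s,\sin s)$, with the $L^2(0,2\pi)$ inner product. A nonzero element has at most $d$ zeros modulo $\pi$. The shifts $(T_tf)(s)=f(s-t)$ are orthogonal. Let $\mathcal F=\{f:f(0)=0\}$. Denote a unit normal of this hyperplane by $\nu$, and the orthogonal projection onto it by $\Pi$.

Take an $\varepsilon$-net of the unit sphere of $\mathcal F$, and list each of its points twice in succession. Call this list a \emph{segment}. Let $c_0,\dots,c_{M-1}$ consist of $d^2$ consecutive segments. Then $M$ is even and $c_{j+1}=c_j$ for even $j$. Indices of these vectors and of the objects below are taken modulo $M$.

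Choose $t_0,\dots,t_{M-1}$ that, together with $\pi$, are linearly independent over $\mathbb Q$. Put $O_j=T_{t_j}$ and $b_j=c_j+\varepsilon\nu$. For $\lambda\in[1,2]$, define the $n\times(n+1)$ matrices
\begin{equation}\label{cycle}
G_j(\lambda)=O_{j+1}\big[\lambda\Pi O_j^\top,\ \beta_jb_j\big],
\end{equation}
where $\beta_j=1$ for even $j$ and $\beta_j=-\lambda$ for odd $j$. We also use the \emph{reset matrices}
\begin{equation}\label{reset}
O\big[I_n/(2n),\ 2y\big],\qquad O^\top O=I_n,\quad\|y\|=1 .
\end{equation}
They form a compact subset of the interior of the box
\[
\mathcal Q=\big\{[A,b]:|A_{ij}|\leq2/(3n),\ |b^{[i]}|\leq3\big\},
\]
on which $\|A\|\leq2/3$. The plant is
\begin{equation}\label{hard}
\begin{gathered}
[A(p),B(p)]=p,\\
\PP_\lambda=\operatorname{conv}\big(\mathcal Q\cup\{G_0(\lambda),\dots,G_{M-1}(\lambda)\}\big).
\end{gathered}
\end{equation}
It has $\ell=n(n+1)$ and satisfies $\|A(p)\|\leq\lambda$. Call a pair $(x,p)$ \emph{aligned} if $\|A(p)x+B(p)u\|<3\varepsilon\lambda\|x\|$ for some $u\in\R$.

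\begin{lemma}\label{lem:align}
There are $H$ and $\chi<1$, independent of $\lambda\in[1,2]$, with the following property. If a trajectory $x_{k+1}=A(p_k)x_k$ of \eqref{hard} has no aligned pair $(x_k,p_k)$ with $0\leq k<H$, then $\|x_H\|\leq\chi\lambda^H\|x_0\|$.
\end{lemma}
\begin{IEEEproof}
Otherwise, for each $H$ there is a counterexample with $\|x_0\|=1$ and $\chi=1-1/H$. The numbers $\|x_k\|/\lambda^k$ are nonincreasing, and failure of alignment is a closed condition. A diagonal subsequence therefore yields $\lambda\in[1,2]$, points $p_k\in\PP_\lambda$, and unit vectors $f_k$, for all $k\geq0$, such that
\[
f_{k+1}=\lambda^{-1}A(p_k)f_k
\]
and no pair $(f_k,p_k)$ is aligned.

\emph{Each $p_k$ is one of the $G_j(\lambda)$.} Write $p_k$ as a convex combination of the $G_j(\lambda)$ and a point of $\mathcal Q$. The unit vector $f_{k+1}$ is an extreme point of the unit ball. Hence the point of $\mathcal Q$ has weight zero, and $O_{j+1}\Pi O_j^\top f_k=f_{k+1}$ for every $j$ of positive weight. The projection then loses no norm, so
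\begin{equation}\label{lossless}
f_k(t_j)=0,\qquad f_{k+1}=T_{\alpha_j}f_k,\qquad\alpha_j=t_{j+1}-t_j .
\end{equation}
If $j\neq j'$ both had positive weight, the nonempty zero set of $f_k$ would be invariant under a shift by $\alpha_j-\alpha_{j'}\notin\pi\mathbb Q$. It would then be infinite modulo $\pi$, which is impossible. Thus $p_k=G_{j_k}(\lambda)$ for one index $j_k$.

\emph{The cyclic order is left at few indices.} Put
\[
s_k=\sum\nolimits_{i<k}\alpha_{j_i},\qquad z_k=t_{j_k}-s_k .
\]
By \eqref{lossless}, $f_k=T_{s_k}f_0$ and $f_0(z_k)=0$. Distinct integer combinations of the $t_j$ are distinct modulo $\pi$. So $z_k$ takes at most $d$ real values. Moreover,
\begin{equation}\label{jump}
z_{k+1}-z_k=t_{j_{k+1}}-t_{(j_k)+1}.
\end{equation}
Call $j$ an \emph{exit} if $j_k=j$ and $j_{k+1}\neq j+1$ for some $k$. In that case the difference \eqref{jump} is nonzero, and it determines $j$ by linear independence. There are at most $d(d-1)<d^2$ nonzero differences. Hence some segment contains no exit.

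\emph{Every index is visited.} The pair $(j_k,z_k)$ takes finitely many values, so $s_k=s_{k'}$ for some $k<k'$. Let $n_j$ count the occurrences of $j$ among $j_k,\dots,j_{k'-1}$. Then $\sum_jn_j(t_{j+1}-t_j)=0$. By linear independence, all $n_j$ are equal, and so all are positive.

The sequence $j_k$ therefore visits the first index of a segment without exits, and then runs through that whole segment. Meanwhile $z_k$ has a constant value $z$, by \eqref{jump}. Throughout the segment, $f_{k+1}=O_{(j_k)+1}f$, where $f=T_{-z}f_0$ is a unit vector in $\mathcal F$. Some index $j=j_k$ of the segment has $\|f-c_j\|\leq\varepsilon$. With $u=-\lambda/\beta_j$, we obtain
\[
\|A(p_k)f_k+B(p_k)u\|=\lambda\|f-c_j-\varepsilon\nu\|\leq2\varepsilon\lambda .
\]
So $(f_k,p_k)$ is aligned, a contradiction.
\end{IEEEproof}

\begin{lemma}\label{lem:volume}
Let $1<\lambda\leq2$ and $\mu=\sqrt\varepsilon\,(12n)^{-n}$. Consider a single-input plant for which $\{[A(p),B(p)]:p\in\PP\}$ contains all the matrices \eqref{cycle} and \eqref{reset}. Then
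\begin{equation}\label{lower}
R_q\geq\frac{q\ln\lambda}{\ln(1/\mu)},\qquad1\leq q\leq n-1 .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Suppose that a policy for $q$ copies achieves a rate below the right side of \eqref{lower}, which is less than one. Call a state $X$ with held input $U$ \emph{prepared} if
\[
\vol X>0,\quad\im X\subseteq O_0\mathcal F,\quad 2|U\xi|\leq\|X\xi\|\ \text{ for all }\xi .
\]
Since $q\leq d$ and $U_{-1}=0$, a prepared initial state exists. We schedule in rounds of two phases, each round starting from a prepared pair $(X,U)$.

\emph{Cycle phase.} Play $G_0(\lambda),G_1(\lambda),\dots$ up to and including the first transmission. Let $X^{(j)}$ be the state after $j$ silent steps, and put $Y_j=\Pi O_j^\top X^{(j)}$. Then $Y_0=O_0^\top X$ and
\[
Y_{j+1}=\lambda Y_j+\beta_jc_jU .
\]
The held input cancels over each pair of steps. Indeed, $Y_j=\lambda^jY_0$ for even $j$, and $Y_j=\lambda^jY_0+c_jU$ for odd $j$. Since $(X,U)$ is prepared,
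\begin{equation}\label{growth}
\|Y_j\xi\|\geq\tfrac12\lambda^j\|X\xi\|\quad\text{for all }\xi .
\end{equation}
The state is bounded, so a transmission must occur. Suppose that it follows $j$ silent steps and carries the value $U'$. With $Z=\lambda Y_j$, the next state is $X'=O_{j+1}(Z+\beta_jb_jU')$. By \eqref{growth},
\begin{equation}\label{volZ}
\vol Z\geq2^{-q}\lambda^{q(j+1)}\vol X .
\end{equation}
We have $\|b_j\|\leq2$, and $b_j$ is at distance $\varepsilon$ from $\mathcal F\supseteq\im Z$. Column operations therefore give
\begin{align}
2\vol X'&\geq\vol[Z+\beta_jb_jU',\,b_j]\notag\\
&=\vol[Z,b_j]\geq\varepsilon\vol Z.\label{onepulse}
\end{align}
Also, $\|Z\xi\|\leq\|X'\xi\|+4|U'\xi|$. Since $4n^2+4\leq9n^2$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{stored}
\|Z\xi\|^2\leq9n^2\Big(\frac{\|X'\xi\|^2}{4n^2}+4|U'\xi|^2\Big).
\end{equation}

\emph{Reset phase.} Repeat the following step up to and including the first silent instant. Let $\widetilde X$ be the current state and $\widetilde U$ the held input. Choose a unit vector $y\perp\im\widetilde X$, and an orthogonal $O$ that maps $\im(\widetilde X/(2n)+2y\widetilde U)$ into $O_0\mathcal F$. Both exist because $q\leq n-1$. Play \eqref{reset}. If the policy applies $U''$, the Gram matrix of the next state is
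\begin{equation}\label{gram}
\widetilde X^\top\widetilde X/(4n^2)+4(U'')^\top U'' .
\end{equation}
Each reset thus multiplies the volume by at least $(2n)^{-q}$. At a silent instant $U''=\widetilde U$, and the next pair is prepared. The phase ends, since the rate is less than one.

\emph{Gain of a round.} A round with $e\geq1$ transmissions has $e$ reset steps and length $L=j+1+e$. Let $X^+$ be its final state. If $e=1$, then \eqref{stored} and \eqref{gram} give
\[
\vol X^+\geq(3n)^{-q}\vol Z .
\]
If $e\geq2$, then \eqref{onepulse} and \eqref{gram} give
\[
\vol X^+\geq\tfrac12\varepsilon(2n)^{-qe}\vol Z .
\]
Combine these bounds with \eqref{volZ} and $\lambda\leq2$. The ratio $\vol X^+/(\lambda^{qL}\vol X)$ is at least $(12n)^{-q}$ in the first case, and at least $\varepsilon(8n)^{-qe}$ in the second. In both cases it is at least $\mu^e$. At the ends of rounds we conclude that
\[
\vol X_k\geq\lambda^{qk}\mu^{N_k}\vol X_0 .
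\]
By the assumed rate, the right side tends to infinity. This contradicts boundedness.
\end{IEEEproof}

\begin{theorem}\label{th:sharp}
Let $n\geq2$, $m=1$, $\ell=n(n+1)$, and $0<\phi<1$. There are a polytope $\PP$ and a nonempty open set of coefficient matrices $S$ whose plants are all stabilizable and satisfy
\[
R_q>\phi\,q\,\RE>0,\qquad1\leq q\leq n-1 .
\]
Consequently, the supremum of $\RS/\RE$ over all stabilizable plants of order $n$ with $\RE>0$ equals $n-1$.
\end{theorem}
\begin{IEEEproof}
Since $2\ln(1/\mu)=\ln(1/\varepsilon)+2n\ln(12n)$, we can fix $\varepsilon$ so small that
\begin{equation}\label{choice}
\ln(1/(3\varepsilon))>2\phi\ln(1/\mu).
\end{equation}
Take $H$ and $\chi$ from Lemma \ref{lem:align}, increasing $\chi$ if necessary so that $3\varepsilon\leq\chi<1$. Then fix $\lambda\in(1,2]$ with $\chi\lambda^{H+1}<1$. Let $S$ be the plant \eqref{hard}, with $\PP=\PP_\lambda$.

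\emph{Upper bound on $\RE$.} Fire a \emph{pulse} at $k$ if $\|x_k\|>1$, the pair $(x_k,p_k)$ is aligned, and no pulse was fired at $k-1$. A pulse consists of two transmissions: an input $u_k$ that makes $\|x_{k+1}\|<3\varepsilon\lambda\|x_k\|$, followed by $u_{k+1}=0$. There are no other transmissions. Every step multiplies the norm by at most $\lambda$.

Suppose that $\|x_i\|>1$ for $k\leq i\leq k+H$. Either a pulse is fired at one of these instants, or the input is zero at all of them and no pair with $k<i\leq k+H$ is aligned. Using Lemma \ref{lem:align} in the second case, we obtain in both cases
\[
\|x_{k+H+1}\|\leq\chi\lambda^{H+1}\|x_k\| .
\]
So the state enters the unit ball. Each later excursion starts with norm at most $\lambda$, and its norm never exceeds $\lambda^{H+2}$.

If a pulse is fired at $k$ after $P$ earlier ones, then $1<\|x_k\|\leq\lambda^k(3\varepsilon)^P\|x_0\|$. It follows that
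\begin{equation}\label{upperE}
\RE\leq\bar R=\frac{2\ln\lambda}{\ln(1/(3\varepsilon))}.
\end{equation}

\emph{Nearby plants.} By \eqref{choice}, there are $R>\bar R$ and $\lambda'\in(1,\lambda)$ with $\phi R<\ln\lambda'/\ln(1/\mu)$. Apply Theorem \ref{th:data} with $\widehat S=S$ and a small $\Delta>0$. It shows that all plants near $S$ are stabilizable and have $\RE\leq R$.

With $\vartheta=\lambda'/\lambda$, we have
\[
G_j(\lambda')=\vartheta G_j(\lambda)+(1-\vartheta)Q_j,
\]
where $Q_j=[0,O_{j+1}b_j]$ for even $j$ and $Q_j=0$ for odd $j$. Each $Q_j$ is interior to $\mathcal Q$. Hence the $G_j(\lambda')$ and the reset matrices form a compact subset of the interior of $\PP$. For a plant near $S$, the affine map $p\mapsto[A(p),B(p)]$ is near the identity, so its inverse sends this compact set into $\PP$. Lemma \ref{lem:volume}, applied with $\lambda'$, gives $R_q>\phi qR\geq\phi q\RE$. For $q=1$ it also gives $\RE>0$.

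The last assertion follows from $\RS=R_{n-1}$ and \eqref{main}.
\end{IEEEproof}

\begin{remark}
The plants in Theorem \ref{th:sharp} are weakly unstable, and their rates are small. The theorem shows that the bound in \eqref{main} cannot be improved in terms of $n$ alone. It does not say that typical plants come close to it.
\end{remark}

\section{Illustrative Examples}\label{sec4}

The following examples are analytical. The first completes the answer to Problem 3.

\begin{example}
For $K>1$, consider the scalar plant
\[
x_{k+1}=\big(\tfrac12+p_k^{[1]}\big)x_k+p_k^{[2]}u_k
\]
on the triangle $|p^{[1]}|\leq Kp^{[2]}\leq K$. It is stabilized by $u=-(p^{[1]}/p^{[2]})x$, with $u=0$ at $p=0$. Theorem \ref{th:upper} gives $\RE=\RS=0$.

Suppose instead that $\tau_k$ does not depend on $p_k$. If $\tau_k=1$, choose $p_k=0$, which halves the state. If $\tau_k=0$, one of the two values $p_k=(\pm K,1)$ gives $|x_{k+1}|\geq K|x_k|$. Hence $|x_k|\geq K^{k-N_k}2^{-N_k}|x_0|$, and
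\[
\RD\geq\frac{\ln K}{\ln(2K)}\to1\quad\text{as }K\to\infty .
\]
Thus the loss from withholding the current scheduling value is unbounded already for $n=1$.
\end{example}

\begin{example}
Even unrestricted triggers may save almost nothing. For $K>1$ and $\PP=[-1,1]^2$, let
\[
x_{k+1}=\begin{bmatrix}1/2&p_k^{[1]}\\Kp_k^{[2]}&0\end{bmatrix}x_k+\begin{bmatrix}0\\1\end{bmatrix}u_k .
\]
The affine feedback $u=-Kp^{[2]}x^{[1]}$ is stabilizing. Against any policy, put $a_k=|x_k^{[1]}|$, start with $a_0>0$, and choose the signs $p_k^{[1]},p_k^{[2]}=\pm1$ so that
\[
a_{k+1}=\tfrac12a_k+|x_k^{[2]}|,\qquad|Kp_k^{[2]}x_k^{[1]}+u_{k-1}|\geq Ka_k .
\]
Then $a_{k+2}\geq a_k/4$ always, and $a_{k+2}\geq Ka_k$ when $k$ is silent. Multiplying these inequalities gives $a_ka_{k+1}\geq K^{k-N_k}4^{-N_k}a_0a_1$. Therefore $\RE\geq\ln K/\ln(4K)$, which tends to one.
\end{example}

\begin{example}
Consider the second-order plant of \cite[Example 1]{Ma25}. Its matrix $A_0$ has trace $0.655$ and determinant about $1.024$, so its eigenvalues are nonreal and lie outside the unit disc. This gives (G1) and, since $0\in\PP$, also $\varrho>1$. Moreover, $A_2$ is invertible, $B_2=0$, and $B_0,B_1$ are linearly independent. Condition (G2) follows from the coefficients of $p^{[2]}$ and $p^{[1]}$. Condition (G3) holds because the coefficient of $p^{[2]}$ in $\det[A(p)x,B(p)]$ is $\det[A_2x,B_0+p^{[1]}B_1]$, which is not identically zero for $x\neq0$.

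By Theorem \ref{th:floor}, the rates of stabilizing policies for this plant are bounded away from zero. By Theorems \ref{th:data} and \ref{th:upper}, any achievable rate can be approached by a linear controller whose trigger reads only the scheduling signal.
\end{example}

\section{Conclusion}\label{sec5}

We have characterized the minimum worst-case transmission rate for stabilizing a discrete-time affine LPV system through a ZOH under arbitrary measured scheduling. For generic plants with fewer inputs than states, it is positive exactly when the open-loop joint spectral radius exceeds one. It can be approached from full-rank data as the noise becomes small. The two signals available to a trigger play unequal roles. Removing the state costs at most the sharp factor $n-1$, whereas removing the current scheduling value can cost almost all of the savings.

We leave open the sharp factor for a fixed number of scheduling variables or a constant input matrix, and whether \eqref{formula} can be evaluated to a prescribed accuracy. Compact representations of the tables would also be needed for large applications.

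\end{document}
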